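# Refuting Systems with Short Unary Sum-of-Squares Proofs in Time $2^{\tilde O(n^{1/3})}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a system of constant-degree polynomial inequalities over $n$ Boolean variables that has a sum-of-squares refutation of polynomial size with polynomially bounded coefficients. Adapting a method from learning theory, we show that it also has a refutation of degree $\tilde O(n^{1/3})$. The previous bound was $\tilde O(\sqrt n)$. We prove that the exponent $1/3$ is optimal and that the assumption on the coefficients cannot be dropped.

The low-degree refutation can be found in time $2^{\tilde O(n^{1/3})}$. This improves the $2^{\tilde O(\sqrt n)}$ time bound for refuting formulas with polynomial-size unary Sherali–Adams or MaxSAT resolution proofs. It does the same for certifying bounds on unweighted Max-Cut and Max-$k$-SAT that have sparse sum-of-squares certificates, whatever their coefficients. For polynomial-size proofs in ordinary resolution, we improve the exponent when the depth is $n^{1-\Omega(1)}$.

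## 1 Introduction

### 1.1 Sum-of-Squares Refutations

Let $a_1\ge0,\dots,a_M\ge0$ be polynomial inequalities. A *sum-of-squares (SOS) refutation* of this system is an identity

$$-1=\sigma_0+\sum_{j=1}^M\sigma_ja_j\qquad\text{on }\{0,1\}^n \tag{1}$$

in which each $\sigma_j$ is a sum of squares of polynomials. The *degree* of the refutation governs the cost of finding it by semidefinite programming. Its *size* is the number of monomials, in the variables and their negations, needed to write it down. A short refutation may have high degree, and then it is not clear how to find its monomials among the $3^n$ candidates.

Atserias and Hakoniemi [2] proved that a refutation of size $S$ of a constant-degree system can be replaced by one of degree $O(\sqrt{n\log S})$, and asked whether this is tight. The best lower bound we know of comes from Potechin's analysis of the ordering principle [25]. That principle has a polynomial-size refutation with small coefficients, and its SOS degree is $n^{1/4\pm o(1)}$ in terms of the number $n$ of variables.

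### 1.2 Searching for Short Proofs

How quickly can we certify that a formula is unsatisfiable, if we know that it has a short proof? Clegg, Edmonds and Impagliazzo [11] showed in 1996 that time $2^{\tilde O(\sqrt{n\log S})}$ suffices for resolution proofs of size $S$. Their argument was developed further by Beame and Pitassi [4], by Impagliazzo, Pudlák and Sgall [17], and by Ben-Sasson and Wigderson [5]. It also underlies [2].

In each version one repeatedly fixes a popular variable until no wide monomial remains, and then searches through all low-degree proofs. The square root in the degree bound cannot be improved for resolution [6], polynomial calculus [13] or Sherali–Adams [12]. To our knowledge, no running time better than $2^{\tilde O(\sqrt n)}$ was known even for the *unary* versions of the algebraic systems [14], in which the coefficients count toward the size, or for MaxSAT resolution [7].

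### 1.3 A New Approach: Proof Search via Polynomial Approximation

Learning theory met the same square root in the same year. Bshouty [8] learned DNF formulas in time $2^{\tilde O(\sqrt n)}$ by fixing popular variables, and the parallel with proof search was later exploited by Alekhnovich et al. [1]. But in learning theory the square root was beaten. Klivans and Servedio [19] stop fixing variables once all terms have width $t$, and replace each remaining term by a Chebyshev polynomial of degree about $\sqrt t$. Balancing $n/t$ against $\sqrt t$ gives $n^{1/3}$.

We carry this idea over to proofs. Chebyshev polynomials have been used in SOS proofs of particular statements [21, 25], but a general theorem faces three obstacles.

- An approximation that is accurate at every point is not enough. The bound on its error must itself have a low-degree proof.
- The identity (1) may hold because of a global cancellation among wide terms, and this cancellation has to survive the approximation.
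- Eliminating variables exactly can produce enormous coefficients, and then low degree does not imply fast search [16, 24].

Sections 3.1, 3.3 and 3.2, respectively, deal with these points.

### 1.4 Our Results

Besides size and degree we use a third parameter. The *magnitude* of (1) is

$$W=\sum_{j\ge1}\|\sigma_j\|_\infty\,\|a_j\|_1,$$

where $\|\sigma_j\|_\infty$ is the largest value of $\sigma_j$ on the cube and $\|a_j\|_1$ is the sum of the absolute values of the coefficients of $a_j$. A unary refutation of polynomial size has polynomial magnitude. Our main result is the following.

**Theorem 1** *If a system of degree-$k$ inequalities over $\{0,1\}^n$ has an SOS refutation of size $S\ge n$ and magnitude $W$, then it has one of degree*

$$d=O\!\left(k+\big(n\log S\,\log(SW)\big)^{1/3}\log^{5/3}n\right).$$

*Given $S$, $W$ and a system with rational coefficients, such a refutation can be found in time polynomial in $n^d$, $\log W$ and the length of the input.*

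We write clauses as linear inequalities, so Theorem 1 applies with $k=1$ to CNF formulas of any width. For refutations of polynomial size it is optimal up to logarithmic factors:

**Theorem 2** *The following hold for all large $n$.*

*(a) There is a CNF formula on $n$ variables which has a Sherali–Adams refutation of polynomial size with all coefficients equal to $1$, and which needs SOS degree $\Omega(n^{1/3})$.*

*(b) For every integer $h$ with $\log n\le h\le\sqrt n$, there is a system of linear inequalities on $n$ variables which has a refutation of polynomial size and magnitude $2^{O(h)}$, and which needs SOS degree $\Omega((nh)^{1/3})$.*

Together with [2], these theorems determine the worst-case degree for constant-degree systems with refutations of polynomial size and magnitude $W\ge n^{C}$, where $C$ is a large constant. It is $\tilde\Theta(\min\{(n\log W)^{1/3},\sqrt n\})$.

Theorem 1 gives two algorithms. The second makes no assumption about the coefficients of the certificate.

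**Corollary 3** *A CNF formula with a refutation of size $S$ in unary SOS, unary Sherali–Adams, unary Nullstellensatz, reversible resolution or MaxSAT resolution can be certified unsatisfiable in time $2^{\tilde O(n^{1/3}\log^{2/3}S)}$, times a polynomial in its length.*

**Corollary 4** *Let $P$ be a polynomial of constant degree with integer coefficients and $\|P\|_1\le S$, and let $c$ be an integer. Suppose that on $\{0,1\}^n$ the function $P-c$ is a sum of squares of real linear combinations of some $S$ monomials. Then the bound $P\ge c$ can be certified in time $2^{\tilde O(n^{1/3}\log^{2/3}S)}$, without knowing the monomials.*

Ordinary resolution may reuse a clause many times, which can make the magnitude exponential. We do not improve the time bound for unrestricted resolution. We do improve it for proofs of sublinear depth.

**Theorem 5** *A CNF formula with a resolution refutation of size $S\ge n$ and depth $\Delta$ has an SOS refutation of de$ $gree $d=O\big((n\Delta\log^2S\log n)^{1/4}\big)$. Given $S$ and $\Delta$, it can be found in time polynomial in $n^d$ and the length of the formula.*

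## 2 Preliminaries

### 2.1 Terms, Systems and Refutations

Polynomials are identified with the functions they define on $\{0,1\}^n$. We assume that $n$ is large. Logarithms are base 2, and $\tilde O$ hides powers of $\log n$.

A *literal* is $x_i$ or $\bar x_i=1-x_i$. A *term* is a product of literals on distinct variables, and its *width* is the number of literals. We also regard a term as a set of literals. The empty term is $1$. If $T=\ell_1\cdots\ell_r$, then

$$1-T=\sum_{i=1}^r \ell_1\cdots\ell_{i-1}\,\bar\ell_i. \tag{2}$$

A *degree-$k$ system*, for $k\ge1$, consists of inequalities $a_j\ge0$. Each nonzero polynomial $a_j$ is given as a linear combination of terms of width at most $k$, and $\|a_j\|_1$ refers to this combination. An equation counts as two inequalities. The clause $\ell_1\vee\dots\vee\ell_r$ is the inequality $\ell_1+\dots+\ell_r-1\ge0$.

A polynomial is *$d$-SOS* if it is a sum of squares of polynomials of degree at most $d$. The refutation (1) has *degree* $d$ if every $\sigma_j$ is $d$-SOS. The customary degree is then at most $2d+k$.

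The refutation has *size* $S$ if some set of $S$ terms contains the terms of the $a_j$ and spans all the polynomials being squared. A term is its own square. So a Sherali–Adams refutation, in which each $\sigma_j$ is a nonnegative combination of terms, is a special case.

For a partial assignment $\rho$, we write $f^\rho$ for the result of substituting $\rho$ into $f$.

### 2.2 Semidefinite programming background

A *pseudo-expectation of degree $d$* is a linear functional $\mathbf E$ on polynomials of degree at most $2d$ such that $\mathbf E[1]=1$ and $\mathbf E[q^2]\ge0$ whenever $\deg q\le d$. We do not require it to satisfy any system.

If $C$ is a term of width $r\le d$ and $\mathbf E[C]>0$, then $\mathbf E_C[f]=\mathbf E[Cf]/\mathbf E[C]$ is a pseudo-expectation of degree $d-r$.

**Lemma 6** *Fix a degree-$k$ system and $d\ge k$.*

*(i) Let $\eta>0$. Suppose that for every pseudo-expectation $\mathbf E$ of degree $d$ there are $(d-k)$-SOS polynomials $\sigma_1,\dots,\sigma_M$ with $\sum_j\|\sigma_j\|_\infty\|a_j\|_1\le W_1$ and $\mathbf E[\sum_j\sigma_ja_j]\le-\eta$. Then the system has a refutation of degree $d$ and magnitude at most $W_1/\eta$.*

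*(ii) If a rational system has a refutation of degree $d$ and magnitude at most $W_2$, then a refutation of degree $d$ can be found in time polynomial in $n^d$, $\log W_2$ and the input length.*

**Proof:** Represent a $d$-SOS polynomial by a positive semidefinite matrix indexed by the $N$ Fourier characters of degree at most $d$. The trace of the matrix is the mean of the polynomial over the cube. Hence the $d$-SOS cone is closed, and the sums $F=\sum_j\sigma_ja_j$ allowed in (i) form a compact convex set. The pseudo-expectations also form a compact convex set.

By the minimax theorem, a single $F$ satisfies $\mathbf E[F]\le-\eta$ for all $\mathbf E$. Every nonzero functional that is nonnegative on the $d$-SOS cone is a positive multiple of a pseudo-expectation. So $-\eta-F$ is $d$-SOS, and dividing by $\eta$ proves (i).

For (ii), scale so that $\|a_j\|_1=1$. Then $1-a_j$ is $k$-SOS, and $\|\sigma_0\|_\infty\le W_2$. With $\lambda=1+(M+1)N$, identity (1) gives

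$$-1=\Big(\lambda\sigma_0+N+N\sum_{j\ge1}(1-a_j)\Big)+\sum_{j\ge1}(\lambda\sigma_j+N)\,a_j .$$

The constant $N$ is represented by the identity matrix. So this refutation has matrices whose eigenvalues are at least $1$ and whose traces are at most $\mathrm{poly}(M,N,W_2)$. Within the affine space defined by (1), the solutions of at most twice this trace therefore contain a ball of constant radius. The ellipsoid method [15] finds a rational solution in the stated time. ∎

### 2.3 Certified Bounds

We write $|f|\preceq_D c$ if $\deg f\le D$ and $c^2-f^2$ is $D$-SOS, where $c\ge0$. This relation is preserved by scaling and by increasing $c$ or $D$.

**Lemma 7**

*(i) If $|f|\preceq_Dc$ and $|g|\preceq_Dc'$, then $|f+g|\preceq_Dc+c'$.*

*(ii) If $|f|\preceq_Dc$ and $|g|\preceq_{D'}c'$, then $|fg|\preceq_{D+D'}cc'$.*

*(iii) If $f$ is $\{0,1\}$-valued of degree at most $D$, then $|f|\preceq_D1$.*

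*(iv) Let $w$ be a sum of at most $t$ literals, and let $g$ be a univariate polynomial of degree $e$ with $|g|\le c$ on $[0,t]$. Then $|g(w)|\preceq_{e+1}c$.*

*(v) Let $|f|\preceq_Dc$, and let $\mathbf E$ be a pseudo-expectation of degree $D\ge1$. Then $|\mathbf E[f]|\le\sqrt{\mathbf E[f^2]}\le c$, and $|\mathbf E[\ell f]|\le c\sqrt{\mathbf E[\ell]}$ for every literal $\ell$.*

**Proof:** For (i) we may assume $c,c'>0$. Parts (i)–(iii) follow from the identities

$$(c+c')^2-(f+g)^2=(c+c')\Big(\frac{c^2-f^2}{c}+\frac{c'^2-g^2}{c'}\Big)+\frac{(c'f-cg)^2}{cc'},$$

$$c^2c'^2-f^2g^2=c'^2(c^2-f^2)+f^2(c'^2-g^2),\qquad 1-f^2=(1-f)^2,$$

the last of which holds for $\{0,1\}$-valued $f$.

For (iv), the Markov–Lukács theorem [26, Theorem 1.21.1] gives $c^2-g(y)^2=u(y)^2+y(t-y)v(y)^2$ with $\deg u\le e$ and $\deg v\le e-1$. Both $w$ and $t-w$ are $1$-SOS. Part (v) is the Cauchy–Schwarz inequality. ∎

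## 3 An Optimal Degree Bound for Refutations of Small Size and Magnitude

We now prove Theorem 1. The plan is to make all the terms of a refutation narrow, and then to replace them by low-degree polynomials that provably obey almost the same algebraic rules.

### 3.1 Low-Degree Polynomials for Narrow Terms

We use the small-error approximation of a conjunction that combines a few forced zeros with a Chebyshev polynomial [9, 18]. What we need to check is that its properties have low-degree proofs.

**Lemma 8** *Let $1\le t\le n$ and $K\ge n^4$. For some $D=O(\sqrt{t\log K\log n})$, every term $T$ of width at most $t$ has a polynomial $p_T$ such that $p_1=1$ and:*

*(a) $|\bar\ell\,p_T|\preceq_DK^{-4}$ for every $\ell\in T$;*

*(b) $1-p_T=\sum_{\ell\in T}\bar\ell\,g_\ell$ for some polynomials with $|g_\ell|\preceq_DK$;*

*(c) $|p_T|\preceq_D2$.*

**Proof:** Let $b\ge1$ be the largest integer with $n^{b+3}\le K$, so that $K<n^{5b}$. If $b\ge t$, take $p_T=T$ and use (2).

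Otherwise let $C_e$ be the Chebyshev polynomial of degree $e=\lceil22\sqrt{tb}\,\log n\rceil$, and define

$$H(y)=\frac{C_e(1+2(b-y)/t)}{C_e(1+2b/t)},\qquad P(y)=H(y)\prod_{i=1}^{b-1}\Big(1-\frac yi\Big).$$

Set $w=\sum_{\ell\in T}\bar\ell$ and $p_T=P(w)$.

Recall [10] that $|C_e|\le1$ on $[-1,1]$, and that for $z\ge1$ the value $C_e(z)$ is increasing and at least $\frac12(z+\sqrt{z^2-1})^e$. Thus $C_e(1+2b/t)\ge\frac12\,2^{e\sqrt{b/t}}$. It follows that $|H|\le1$ on $[0,b+t]$ and $|H|\le2n^{-22b}$ on $[b,b+t]$.

For (a), note that when $\bar\ell=1$ we have $\prod_{i=1}^{b-1}(1-w/i)=(-1)^{b-1}\binom{w-1}{b-1}$. Therefore

$$\bar\ell\,p_T=(-1)^{b-1}\sum_{\substack{J\subseteq T,\ \ell\in J\\|J|=b}}\Big(\prod_{\ell'\in J}\bar\ell'\Big)\,H\Big(b+\sum_{\ell'\in T\setminus J}\bar\ell'\Big).$$

By Lemma 7, this has certified bound $n^{b-1}\cdot2n^{-22b}\le K^{-4}$ in degree $b+e+1$.

For (b), write $P(y)=1-yG(y)$ and take every $g_\ell=G(w)$. On $[0,t]$ we have $|P|\le n^{b-1}$. The mean value theorem and Markov's inequality for derivatives [10] give

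$$|G|\le\frac2t(b+e)^2n^{b-1}\le n^{b+3}\le K\quad\text{on }[0,t].$$

Now apply Lemma 7(iv).

For (c), put $f=p_T-p_T^2=\sum_\ell(\bar\ell\,p_T)g_\ell$. By (a) and (b) it has certified bound $nK^{-3}\le1$, in twice the degree used so far. So $1+f=\frac12(1-f^2)+\frac12(1+f)^2$ is a sum of squares in that degree. The same is then true of

$$4-p_T^2=1+(1-p_T)^2+2(1+f).\qquad∎$$

For the zero function we set $p_0=0$. The next lemma says that these polynomials multiply almost as terms do.

**Lemma 9** *Let $T,T'$ be terms of width at most $t$, and let $U$ be a term of width at most $k$. Suppose that $V=TT'U$ is zero or has width at most $t$. Then*

$$|p_Tp_{T'}U-p_V|\preceq_{O(D+k)}9nK^{-3}.$$

**Proof:** Let $F=p_Tp_{T'}U$. All bounds below are certified in degree $O(D+k)$. For each literal $\ell$ of $T$, $T'$ or $U$, Lemma 8 bounds $\bar\ell F$ by $2K^{-4}$.

If $V=0$, then some variable $x$ occurs with both signs, and $F=xF+\bar xF$ is bounded by $4K^{-4}$.

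Otherwise write

$$F-p_V=F(1-p_V)-p_V\big[(1-p_T)+p_T(1-p_{T'})+p_Tp_{T'}(1-U)\big].$$

Expand $1-p_V$, $1-p_T$ and $1-p_{T'}$ by Lemma 8(b), and expand $1-U$ by (2). Every resulting summand has a factor $\bar\ell F$ or $\bar\ell\,p_V$ with $\ell\in V$. The four groups of summands are bounded by $2nK^{-3}$, $nK^{-3}$, $2nK^{-3}$ and $4nK^{-4}$. ∎

### 3.2 From Wide Terms to Narrow Terms

The argument of [2] conditions on any literal whose pseudo-probability is positive. To keep the coefficients under control, we condition only on literals of pseudo-probability at least $\delta$.

A literal that was nearly certain may then become uncertain again, so the number of wide terms need not decrease. We measure progress with an exponential potential instead.

**Lemma 10** *Let $\mathcal T$ be a family of at most $S$ terms. Let $1\le t\le n$, $0<\delta<1/2$ and $R=(2n/t)(1+2\ln S)$. For every pseudo-expectation $\mathbf E$ of degree at least $R+1$, there are a term $C$ of width at most $R$ with $\mathbf E[C]\ge\delta^R$, and a partial assignment $\rho$, such that:*

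*(a) $\mathbf E_C[\bar\ell]<\delta$ for every literal $\ell$ that $\rho$ makes true;*

*(b) for every $T\in\mathcal T$, the restriction $T^\rho$ is zero or has width less than $t$.*

**Proof:** Start with $C=1$. Call a literal $\ell$ *settled* if $\mathbf E_C[\bar\ell]<\delta$, and call $T\in\mathcal T$ *live* if $TC\ne0$.

In round $i$, look for a live term with at least $t$ unsettled literals, and stop if there is none. Otherwise let $A_i$ consist of $t$ of those literals. Choose $\ell\in A_i$ as described below, and replace $C$ by $C\bar\ell$. This multiplies $\mathbf E[C]$ by at least $\delta$, and the terms containing $\ell$ cease to be live.

After $i$ rounds, define

$$\Psi_i=\sum_{T\text{ live}}\exp\Big(\frac1t\sum_{j\le i}|A_j\cap T|\Big).$$

Suppose $\ell$ were chosen uniformly from $A_i$. A live term $T$ would survive with probability $1-\theta$, where $\theta=|A_i\cap T|/t$, and its weight would grow by the factor $e^\theta$. Since $(1-\theta)e^\theta\le1$, some choice of $\ell$ gives $\Psi_i\le\Psi_{i-1}$. We make that choice, so $\Psi_i\le S$ throughout.

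The set $A_i$ lies in a term that is live at the start of round $i$. Hence $\sum_{j<i}|A_j\cap A_i|\le t\ln S$. There are $2n$ literals, so after $r$ rounds the Cauchy–Schwarz inequality gives

$$\frac{(rt)^2}{2n}\le\sum_{i,j\le r}|A_i\cap A_j|\le rt(1+2\ln S).$$

Thus $r\le R$.

When the process stops, let $\rho$ make exactly the settled literals true. This is consistent because $\delta<1/2$. The literals of $C$ are settled, so every term that is not live restricts to zero. A live term has fewer than $t$ unsettled literals. ∎

### 3.3 From Identities to Local Steps

We must now distinguish a function from a way of writing it. A *formal combination* is a vector $\mathbf v=\sum_Tc_T[T]$ with one coordinate for each term. It *represents* the function $\sum_Tc_TT$, and its norm is $\|\mathbf v\|_1=\sum_T|c_T|$.

We multiply formal combinations by the rule $[T][T']=[TT']$, with $[0]=0$. Then $\|\mathbf u\mathbf v\|_1\le\|\mathbf u\|_1\|\mathbf v\|_1$. A *split* is a formal combination $[T]-[Tx]-[T\bar x]$ in which the variable $x$ does not occur in $T$.

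The following lemma says that a sparse bounded function can be written with moderate coefficients, and that a sparse identity follows from a moderate number of splits. The proof follows the majority at each variable. A similar halving idea appears in the work of Wigderson and Yehudayoff [27] on population recovery.

**Lemma 11** *Let $\mathcal T$ be a family of $S\ge2$ terms. There are a number $\Gamma=2^{O(\log S\log n)}$ and a family $\mathcal T'$ of at most $\Gamma$ terms such that:*

*(i) every function $q$ in the span of $\mathcal T$ is represented by a formal combination over $\mathcal T'$ of norm at most $\Gamma\|q\|_\infty$;*

*(ii) every formal combination $\mathbf v$ over $\mathcal T$ that represents zero equals $\sum_s\gamma_s\mathbf s$, where each $\mathbf s$ is a split over $\mathcal T'$ and $\sum_s|\gamma_s|\le\Gamma\|\mathbf v\|_1$.*

**Proof:** Let $\mathbf v$ be a formal combination over $\mathcal T$ that represents $q$, and let $x$ be the first variable. Divide $\mathcal T$ into the terms that contain $x$, those that contain $\bar x$, and those that contain neither. Accordingly write

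$$\mathbf v=[x]\mathbf v_1+[\bar x]\mathbf v_0+\mathbf v_*.$$

If one of the first two classes is largest, rewrite $\mathbf v$ as

$$[x](\mathbf v_1+\mathbf v_*)+[\bar x](\mathbf v_0+\mathbf v_*).$$

The two parentheses represent $q|_{x=1}$ and $q|_{x=0}$. Otherwise rewrite $\mathbf v$ as

$$(\mathbf v_0+\mathbf v_*)+[x](\mathbf v_1-\mathbf v_0).$$

Here the parentheses represent $q|_{x=0}$ and $q|_{x=1}-q|_{x=0}$.

In either case the rewriting uses at most $S$ splits, with total absolute coefficient at most $\|\mathbf v\|_1$. It produces two formal combinations in the remaining variables, each of norm at most $\|\mathbf v\|_1$:

- The *major* one involves the largest class. It is over at most $S$ terms and represents a restriction of $q$.
- The *minor* one is over at most $2S/3$ terms and represents a function bounded by $2\|q\|_\infty$.

Apply the same procedure to both, discarding a branch when its family of terms is empty. The recursion tree depends only on $\mathcal T$. A path in it takes at most $h=\lfloor\log_{3/2}S\rfloor$ minor branches, so each of its levels has at most $(n+1)^h$ nodes.

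Each node is multiplied by a term in the earlier variables, and this multiplication sends splits to splits. At a leaf we are left with such a term times a constant of absolute value at most $2^h\|q\|_\infty$.

The leaves give (i). If $q=0$, all the constants vanish, and the splits give (ii). We can take $\Gamma=4Sn(2n+2)^h$ and let $\mathcal T'$ contain all the terms that arise in the leaves and splits. ∎

### 3.4 Proof of the Degree Bound

**Proof of Theorem 1:** Take a refutation (1) of size $S$ and magnitude $W$, and put $a_0=1$. Evaluating (1) pointwise shows that $\|\sigma_0\|_\infty\le W$ and $W\ge1$. Diagonalizing, we can write

$$\sigma_j=\sum_{r=1}^Sq_{jr}^2,$$

where all the $q_{jr}$ lie in the span of the same $S$ terms and $\|q_{jr}\|_\infty^2\le\|\sigma_j\|_\infty$.

*A formal identity.* By Lemma 11(i), represent each $q_{jr}$ by a formal combination $\mathbf q_{jr}$ over a common family of $\Gamma=2^{O(\log S\log n)}$ terms. Let $\mathbf a_j$ be the given expression for $a_j$. Then

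$$\Omega:=\sum_{j\ge0,\,r}\|\mathbf q_{jr}\|_1^2\,\|a_j\|_1\le2S\Gamma^2W.$$

The formal combination $[1]+\sum\mathbf q_{jr}^2\mathbf a_j$ represents zero, and it is over at most $1+\Gamma^2(S+1)$ terms. Lemma 11(ii) gives

$$[1]+\sum_{j\ge0,\,r}\mathbf q_{jr}^2\,\mathbf a_j=\sum_s\gamma_s\mathbf s. \tag{3}$$

Let $\mathcal T^*$ consist of the terms of the $\mathbf q_{jr}$, the terms of the splits, and all nonzero products $TT'U$ obtained by expanding the left side of (3). Put $W^*=\Omega+\sum_s|\gamma_s|$. For some $L=O(\log S\log^2n)$ we have

$$|\mathcal T^*|\le2^L,\qquad W^*\le2^LW.$$

*Parameters.* Set

$$K=n^42^LW,\qquad\delta=K^{-8},\qquad d_0=(nL\log K\log n)^{1/3}.$$

If $d_0\ge n$, the given refutation already has small enough degree and Lemma 6(ii) applies. So assume $d_0<n$. Since $\log K\ge L$, we then have $L\le d_0$.

Put $t=\lceil nL/d_0\rceil\le n$. The number $D$ of Lemma 8 is $O(d_0)$, and so is the number $R$ of Lemma 10 for the family $\mathcal T^*$. Let $d$ be a large constant times $d_0+k$. This is the bound in the theorem.

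Let $\mathbf E$ be any pseudo-expectation of degree $d$. Take $C$ and $\rho$ from Lemma 10. All the certified bounds below have degree $O(D+k)$, so Lemma 7(v) applies to them with $\mathbf E_C$.

*Approximating the identity.* Define a linear map on formal combinations over $\mathcal T^*$ by

$$\Phi([T])=p_{T^\rho}.$$

Put $\tilde q_{jr}=\Phi(\mathbf q_{jr})$. By Lemma 8(c), it has certified bound $2\|\mathbf q_{jr}\|_1$.

Consider a split $\mathbf s=[T]-[Tx]-[T\bar x]$ in (3). If $T^\rho=0$ or $\rho$ assigns $x$, then $\Phi(\mathbf s)=0$. Otherwise apply Lemma 9 to $T^\rho$, with $T'=1$ and $U=x$, and again with $U=\bar x$. This bounds $\Phi(\mathbf s)$ by $18nK^{-3}$.

Next expand $\mathbf q_{jr}^2\mathbf a_j$ and apply Lemma 9 to each product of three restricted terms. This bounds $\tilde q_{jr}^2a_j^\rho-\Phi(\mathbf q_{jr}^2\mathbf a_j)$ by $9nK^{-3}\|\mathbf q_{jr}\|_1^2\|a_j\|_1$.

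Applying $\Phi$ and then $\mathbf E_C$ to (3), we obtain

$$\Big|\mathbf E_C\Big[1+\sum_{j\ge0,\,r}\tilde q_{jr}^2\,a_j^\rho\Big]\Big|\le18nK^{-3}W^*\le\frac14. \tag{4}$$

*Removing the restriction.* Let $U$ be a term of $a_j$, and substitute the values of $\rho$ one at a time. This writes $U-U^\rho$ as a sum of at most $n$ expressions $\pm\bar\ell\,U'$, where $U'$ is a term of width at most $k$ and $\rho$ makes $\ell$ true. By Lemma 10(a) and Lemma 7(v),

$$\big|\mathbf E_C[\bar\ell\,U'\tilde q_{jr}^2]\big|\le4\sqrt\delta\,\|\mathbf q_{jr}\|_1^2.$$

So replacing every $a_j^\rho$ by $a_j$ changes the expectation in (4) by at most $4n\sqrt\delta\,W^*\le1/4$.

The summands with $j=0$ are squares. Dropping them and multiplying by $\mathbf E[C]$ gives

$$\mathbf E\Big[\sum_{j\ge1}\Big(\sum_r(C\tilde q_{jr})^2\Big)a_j\Big]\le-\frac{\delta^R}2.$$

This is the hypothesis of Lemma 6(i), with $W_1=4W^*$ and $\eta=\delta^R/2$. Hence there is a refutation of degree $d$ and magnitude $K^{O(R)}$, and Lemma 6(ii) finds a refutation of degree $d$ in the stated time. ∎

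## 4 A Matching Lower Bound

Minsky and Papert's hard DNF [23] has about $n^{1/3}$ disjoint terms of width about $n^{2/3}$. We keep this shape and add constraints which force one of the terms to hold without revealing which one. As in Potechin's lower bound [25], the witness is a true probability distribution, which violates some of the inequalities too rarely for low-degree squares to notice.

### 4.1 The Formula

There are nodes $1,\dots,m$. Node $u$ has a *block* of variables $x_{u,1},\dots,x_{u,B}$, whose sum we denote by $w_u$. There is an *edge* variable $e_{uv}$ for all distinct $u<m$ and $v>1$. For a parameter $\Lambda\ge1$, the constraints are:

1. $-x_{1,i}\ge0$ for all $i$;
2. $w_m-1\ge0$;
3. $\sum_ve_{uv}-1\ge0$ for all $u<m$;
4. $1-e_{uv}-e_{u'v}\ge0$ for all $v$ and $u\ne u'$;
5. $\Lambda w_u+\bar e_{uv}+\bar x_{v,i}-1\ge0$ for all $u,v,i$.

They say that the path starting at node $1$ begins with a zero block, ends with a nonzero block, and never steps from a zero block to a nonzero one. For $\Lambda=1$ they are clauses.

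**Lemma 12** *This system has a Sherali–Adams refutation of size $\mathrm{poly}(m,B)$ with all coefficients equal to $1$. Its magnitude is at most $\Lambda\cdot\mathrm{poly}(m,B)$.*

**Proof:** Let $Z_u=\prod_i\bar x_{u,i}$. Call a function *derivable* if it is a sum of polynomially many terms and products of a term with a constraint. The following five kinds of function are derivable.

- $Z_1-1$, by (2) and constraint 1.
- $-Z_m$, which equals $Z_m(w_m-1)$.
- $Z_u(\sum_ve_{uv}-1)$ for $u<m$, by constraint 3.
- $e_{uv}(Z_v-Z_u)$, which equals $e_{uv}Z_v(1-Z_u)-e_{uv}Z_u(1-Z_v)$. Expand both parts by (2). Each negative summand is $-T$ for a term $T$ that contains $e_{uv}$, $Z_u$ and some $x_{v,i}$. It therefore equals $T$ times constraint 5.
- $Z_v(1-\sum_ue_{uv})$ for $v>1$. Indeed,
$$1-\sum_ue_{uv}=\prod_u\bar e_{uv}+\sum_{u<u'}\Big(\prod_{u''<u}\bar e_{u''v}\Big)e_{uv}\,e_{u'v}\,(1-e_{uv}-e_{u'v}).$$

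The functions of the last three kinds add up to $Z_m-Z_1$. Adding the first two gives $-1$. ∎

### 4.2 The Distribution

The first step shows that a low-degree square cannot favor the zero block too strongly.

**Lemma 13** *Let $d\ge1$. In each of the two cases below, there is a distribution $\nu$ on $\{0,1\}^B\setminus\{0\}$ such that*

$$\mathbb E_{y\sim\nu}\big[(\Lambda|y|-1)\,g(y)\big]\ge16\,g(0)$$

*for every $g$ of degree at most $2d$ that is nonnegative on $\{0,1\}^B$.*

*(a) $\Lambda=1$ and $B=65(2d+1)^2$.*

*(b) $\Lambda=16B2^h+1$ and $B\ge\max\{h,c_1d^2/h\}$, where $h\ge2$ and $c_1$ is a large constant.*

**Proof:** We take $\nu$ to be uniform on each Hamming weight that it uses. By symmetrization [23], the average of $g$ over strings of weight $w$ is a polynomial $\bar g(w)$ of degree at most $2d$.

For (a), let $N=2d+1$ and interpolate $\bar g(0)$ from the points $65j^2$, for $1\le j\le N$. The $j$-th Lagrange coefficient has absolute value

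$$\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=2\binom{2N}{N+j}\Big/\binom{2N}{N}\le2.$$

Give weight $65j^2$ a probability proportional to $j^{-2}$. This probability is at least $1/(2j^2)$. The expectation is then at least $32\sum_j\bar g(65j^2)\ge16\bar g(0)$.

For (b), we use the theorem of Buhrman et al. [9]: for $2^{-B}\le\epsilon\le1/3$, approximating the OR of $B$ bits within $\epsilon$ needs degree $\Omega(\sqrt{B\log(1/\epsilon)})$. It implies that $\bar g(0)\le2^h\max_{1\le w\le B}\bar g(w)$, where $w$ ranges over integers. Otherwise $1-\bar g(|y|)/\bar g(0)$ would approximate OR within $2^{-h}$. Now let the weight be uniform on $\{1,\dots,B\}$. ∎

**Lemma 14** *Let $m=12d+8$, and let $B$ and $\Lambda$ be as in Lemma 13. Then the system has no SOS refutation of degree $d$.*

**Proof:** Put $\tau_0=4d+4$ and $\tau_1=8d+4$. Draw an assignment as follows.

- Choose a uniformly random path from $1$ to $m$ through all the nodes, and set exactly its edge variables to $1$.
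- Independently choose $\tau\in\{\tau_0,\dots,\tau_1\}$ with probability $\pi(\tau)$ proportional to $8^\tau$.
- Give the first $\tau$ nodes of the path zero blocks, and draw the other blocks independently from $\nu$.

We show that $\mathbb E[aq^2]\ge0$ for every constraint $a$ and every $q$ of degree at most $d$. Taking expectations in (1) then rules out a refutation of degree $d$.

Constraints 1–4 always hold. Let $a$ be an instance of constraint 5, with first node $u$. It can fail only if $u$ is at position $\tau$ of the path, so we may assume $1<u<m$. We always have $a\ge\Lambda w_u-1$. Define

$$F(\tau)=\mathbb E[q^2\mid\tau,\ u\text{ is at position }\tau],$$

$$G(\tau)=\mathbb E[(\Lambda w_u-1)q^2\mid\tau,\ u\text{ is at position }\tau+1].$$

Each inner position of $u$ has probability $1/(m-2)$, so

$$(m-2)\,\mathbb E[aq^2]\ge\sum_{\tau=\tau_0}^{\tau_1}\pi(\tau)\big(G(\tau)-F(\tau)\big). \tag{5}$$

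The conditional distributions in $F(\tau)$ and $G(\tau-1)$ differ only in the block of $u$. Fixing everything else and applying Lemma 13 gives $G(\tau-1)\ge16F(\tau)$ for $\tau>\tau_0$. Hence

$$\sum_\tau\pi(\tau)G(\tau)\ge2\sum_{\tau>\tau_0}\pi(\tau)F(\tau). \tag{6}$$

It remains to control $F(\tau_0)$. We claim that on $\{\tau_0,\dots,\tau_1\}$ the function $F$ agrees with a polynomial of degree at most $2d$.

Consider one monomial of $q^2$ in the variables $e_{u'v'}$ and $x_{v',i}$. It prescribes some edges, and it marks the nodes whose block variables it contains. Its conditional expectation is a constant times the probability that the path contains these edges and places all marked nodes after $u$.

This probability is zero unless the edges form disjoint directed paths, which we call *fragments*. Regard each marked node, and each of $1,u,m$, as a one-node fragment if it is not already in one. The fragments contain at most $4d+3$ nodes. Both $\tau$ and $m-\tau$ exceed this number, so the probability is also zero unless $1,u,m$ lie in different fragments. The positions of those three fragments are then fixed, and there are at most $2d$ others.

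Fix which of the other fragments lie before $u$ and which after it. This determines whether all marked nodes follow $u$. The number of ways to place $j$ fragments of total length $s$ in an interval of $I\ge s$ positions is

$$(I-s+1)(I-s+2)\cdots(I-s+j).$$

On each side of $u$, the length $I$ of the free interval is linear in $\tau$ and at least $s$. The number of ways to fill in the remaining nodes does not depend on $\tau$. This proves the claim.

Put $r=2d$, and interpolate $F(\tau_0)$ from the points $\tau_0+r+i$, for $0\le i\le r$. The $i$-th Lagrange coefficient has absolute value

$$\binom{r+i-1}{i}\binom{2r}{r-i}\le8^{r+i}.$$

Since $F\ge0$ at these points, we get $\pi(\tau_0)F(\tau_0)\le\sum_{\tau>\tau_0}\pi(\tau)F(\tau)$. Together with (6), this makes the right side of (5) nonnegative. ∎

**Proof of Theorem 2:** The system has at most $mB+m^2$ variables.

For (a), this is $O(d^3)$ with the parameters of Lemma 13(a). So we can take $d=\Omega(n^{1/3})$.

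For (b), take $B=\max\{h,\lceil c_1d^2/h\rceil\}$. The number of variables is $O(d^3/h+dh+d^2)$. Since $h\le\sqrt n$, this is at most $n$ when $d$ is a small constant times $(nh)^{1/3}$. Also $\Lambda\cdot\mathrm{poly}(n)=2^{O(h)}$, since $h\ge\log n$.

In both cases, pad with unused variables and apply Lemmas 12 and 14. ∎

## 5 Discussion

The proof systems in Corollary 3 usually encode a clause by the equation $T_j=0$, where $T_j$ is the term that falsifies it. Our inequality $a_j\ge0$ for the same clause satisfies $T_ja_j=-T_j$, which is all we need to translate between the two encodings.

**Proof of Corollary 3:** We may assume $S\ge n$. A unary SOS, Sherali–Adams or Nullstellensatz refutation of size $S$ gives an identity

$$-c=\sigma+\sum_jh_jT_j.$$

Here $c\ge1$, the polynomial $\sigma$ is a sum of squares over $O(S)$ terms, and the $h_j$ are integer combinations of terms with $\sum_j\|h_j\|_1=O(S)$.

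Reversible resolution [14] and MaxSAT resolution [7] preserve the number of clauses falsified by each assignment. So they give an identity of the same form: the sum of the $T_j$ over the initial multiset of clauses equals $1$ plus a sum of terms.

A summand $\lambda TT_j$ of $h_jT_j$ is a square if $\lambda>0$. If $\lambda<0$, it equals $|\lambda|(TT_j)^2a_j$. We thus obtain a refutation (1) of size and magnitude $\mathrm{poly}(S)$, and Theorem 1 applies. ∎

In unconstrained optimization, the magnitude is small automatically.

**Proof of Corollary 4:** We may assume $S\ge n$ and $|c|\le S$. The single inequality $c-1-P\ge0$ has the refutation

$$-1=(P-c)+1\cdot(c-1-P).$$

Its size and magnitude are at most $2S+1$, whatever coefficients occur in the squares that make up $P-c$. Theorem 1 finds a refutation. Since $P$ takes integer values, this proves $P\ge c$. ∎

Trying each $c$ in turn gives one algorithm that matches every integer bound provable by such a certificate. Taking $P$ to count the uncut edges of a graph, or the falsified clauses of a $k$-CNF, gives the statements about Max-Cut and Max-$k$-SAT.

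Theorem 1 can also be read as a method for proving lower bounds. If a constant-degree system needs degree $n^{1/3+\epsilon}$, then each of its refutations has $SW\ge\exp(\tilde\Omega(n^{3\epsilon/2}))$. The trade-off of [2] applies only once the degree exceeds $\sqrt n$.

For example, Kothari et al. [20] show that for $0<c<1/2$, a random 3-CNF with $n^{1+c}$ clauses needs degree $\tilde\Omega(n^{1-2c})$ with high probability. Theorem 1 turns this into $SW\ge\exp(\tilde\Omega(n^{1-3c}))$ for every $c<1/3$. The trade-off of [2] covers $c<1/4$, though without any condition on the magnitude.

## 6 Low-Degree Refutations from Shallow Resolution Proofs

A resolution proof of depth $\Delta$ trivially gives a refutation of degree $\Delta$. Theorem 5 improves on both this bound and $\sqrt n$ when the size is polynomial and $n^{1/3+\epsilon}\le\Delta\le n^{1-\epsilon}$. The idea is to cross many levels of the proof at once, so that errors are compounded only a few times.

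**Proof of Theorem 5:** For each node $v$ of the proof, let $T_v$ be the term that falsifies its clause. The root has $T_v=1$. An internal node $v$ resolves on a variable $x$, and its two premises satisfy

$$T_{u_1}\subseteq T_v\cup\{x\},\qquad T_{u_0}\subseteq T_v\cup\{\bar x\}.$$

Thus each assignment defines a walk from $v$ toward the axioms, which moves to $u_1$ if $x=1$ and to $u_0$ otherwise.

Let $r=\lceil(n\Delta\log^2S\log n)^{1/4}\rceil$. If $r\ge\min\{n,\Delta\}$, the walk from the root is a decision tree of depth at most $r$. Each of its leaves is a term $T$ with $Ta_j=-T$ for some $j$. Summing over the leaves gives a refutation, and Lemma 6(ii) applies.

So assume $r<\min\{n,\Delta\}$, and set

$$s=\lceil\Delta/r\rceil,\qquad K=n^4(4S)^s,\qquad\delta=K^{-8},\qquad t=\lceil(n/r)\log S\rceil.$$

The definition of $r$ gives $r>\log S$, so $t\le n$. The numbers $D$ and $R$ of Lemmas 8 and 10 are both $O(r)$.

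Let $d$ be a large constant times $r$, and let $\mathbf E$ be a pseudo-expectation of degree $d$. Apply Lemma 10 to the terms $T_v$ to obtain $C$ and $\rho$. Write $\|f\|=\sqrt{\mathbf E_C[f^2]}$, which is a seminorm, and write $p_v$ for $p_{T_v^\rho}$.

Fix $v$ with $T_v^\rho\ne0$. Walk from $v$ for $r$ steps, stopping early at an axiom, and using the value given by $\rho$ whenever there is one. Let $G_u$ be the indicator that this walk ends at $u$. The $G_u$ are $\{0,1\}$-valued, have degree at most $r$, and sum to $1$.

Suppose $G_u\not\equiv0$. Then $T_u^\rho\ne0$, and each literal $\ell\in T_u^\rho$ either lies in $T_v^\rho$ or satisfies $\bar\ell\,G_u=0$. In both cases $\|\bar\ell\,G_up_v\,g\|\le K^{-3}$ for any $g$ with $|g|\preceq_DK$. By Lemma 8(b),

$$G_up_v=G_up_vp_u+\sum_{\ell\in T_u^\rho}\bar\ell\,G_up_v\,g_\ell .$$

Since $G_up_v$ has certified bound $2$, this gives $\|G_up_v\|\le2\|p_u\|+nK^{-3}$. Summing over $u$,

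$$\|p_v\|\le2S\max_u\|p_u\|+K^{-2},$$

where the maximum is over the possible endpoints of the walk.

So if $\|p_v\|\ge1/K$, then some endpoint $u$ has $\|p_u\|\ge\|p_v\|/(4S)$. The root has $\|p_v\|=1$. After at most $s$ such moves, we reach an axiom $v$ with $T_v^\rho\ne0$ and $\|p_v\|\ge(4S)^{-s}\ge1/K$.

The constraint of this axiom is $a=\sum_{\ell\in T_v}\bar\ell-1$. If $\ell\in T_v^\rho$, then $\mathbf E_C[\bar\ell\,p_v^2]\le2K^{-4}$ by Lemma 8. Every other $\ell\in T_v$ is made true by $\rho$, so $\mathbf E_C[\bar\ell\,p_v^2]\le4\sqrt\delta=4K^{-4}$. Therefore

$$\mathbf E\big[(Cp_v)^2a\big]\le\mathbf E[C]\big(4nK^{-4}-K^{-2}\big)\le-\tfrac12\,\delta^RK^{-2}.$$

Lemma 6 completes the proof. ∎

## 7 Future Work

The main question we leave open is whether every formula with a polynomial-size resolution refutation can be refuted in time $2^{n^{1/2-\epsilon}}$. Theorem 5 gives this for depth $n^{1-\Omega(1)}$, and falls just short at linear depth. Finding short resolution proofs themselves is NP-hard [3], but that does not rule out such an algorithm.

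Our lower bound relies on wide clauses written as inequalities. We do not know whether degree $n^{1/3}$ is needed for formulas of constant width, or in the setting of Corollary 4.

Finally, Theorem 2 concerns refutations of polynomial size. It remains to find the right dependence on $\log S$ for larger sizes, and to remove the extra logarithmic factors that Lemma 11 introduces.
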